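# A variational formula for tensor matching with arbitrary symmetry group, prior and noise

Claude

*Autonomous unpublished manuscript*

This note studies how much two correlated arrays reveal about the permutation that aligns them. The permutation may have any prior on any finite permutation group. The matched pairs of entries are independent, with any laws of finite mutual information that are constant on the orbits of the group. Theorem 1 expresses the log-likelihood ratio as a maximum over subgroups, with $L^1$ error $O(h+h^{1/4}\mathcal I^{3/4})$. Here $\mathcal I$ is the total information in the matched pairs, and $h$ is the length of the longest chain of pointwise stabilizers. The error is $o(\mathcal I)$ whenever $h=o(\mathcal I)$. Symmetric tensors of every order on $n$ vertices have $h<n$, while the relevant scale for $\mathcal I$ is $n\log n$.

The starting point is Hu (2022), whose analysis of the Gaussian MLE stops at order three because it has to count the entries that a permutation fixes while moving their indices. Our proof of Theorem 1 uses no such count and no cycle decomposition. A random erasure shows that an entry whose partner cannot be located transmits nearly all of its information. The entries that can be located are revealed at a cost governed by $h$.

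Under a second moment condition on the noise and $h=o(\mathcal I)$, the formula gives the optimal overlap for every prior, away from its jumps (Theorem 2). For tensors of fixed order with $\mathcal I=O(n\log n)$, it gives a criterion for partial recovery under every prior and noise, away from the critical boundary (Theorem 3). The rate conjectured by Hu follows with its sharp constant (Corollary 2). No claim is made about efficient algorithms.

The closest earlier results concern graphs. Ganassali (2020) and Wu, Xu and Yu (2022) found the Gaussian threshold, and the latter also treated dense Erdős–Rényi graphs. Ding and Du (2023) and Du (2025) related recovery in sparse graphs to dense subgraphs. For that model, Du (2025, Section 1.2) writes down one half of our formula and uses equality as a heuristic. Attributed and inhomogeneous graphs are studied by Yarandi and Ganassali (2026) and Vassaux (2026). Other variational formulas are known for planted subgraphs (Lee et al., 2025) and for Gaussian estimation over compact groups (Yang et al., 2024). Proposition 2 below is a form of the sampling lemma of Clarkson (1995). Proposition 4 adapts the pinning idea of Montanari (2008) and Coja-Oghlan et al. (2018).

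## 1 Preliminaries

**Correlated array model** Let $G$ be a group of permutations of a finite set $\Omega$, let $N=|\Omega|$, and let $\nu$ be a probability distribution on $G$. For each $\omega\in\Omega$, let $P_\omega$ be a law on a product of two standard Borel spaces, depending only on the orbit of $\omega$. It has marginals $\alpha_\omega,\beta_\omega$ and a density $L_\omega$ with respect to $\alpha_\omega\otimes\beta_\omega$. Draw $\pi^*\sim\nu$ and $(A_\omega,B'_\omega)\sim P_\omega$, all independently. We observe $A$ and the array $B$ defined by
$$B_{\pi^*(\omega)}=B'_\omega .$$
Write $z(S)=\sum_{\omega\in S}z_\omega$ for any numbers $z_\omega$, and put
$$\iota_\omega=\log L_\omega(A_\omega,B'_\omega),\qquad \bar\iota_\omega=\mathbb E\iota_\omega<\infty,\qquad \mathcal I=\bar\iota(\Omega).$$

Symmetric tensors of order $m$ correspond to $G=S_n$ acting on the multisets of size $m$ from $[n]$. Hu's model is the case of standard Gaussian pairs with correlation $\rho$, up to inverting $\pi^*$. Hypergraphs arise when the entries with a repeated index are constant.

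An *estimator* is a map $\hat\pi:\Omega\to\Omega$ computed from $(A,B)$ and independent randomness. Its agreement set is $\mathrm{Ag}(\hat\pi)=\{\omega:\hat\pi(\omega)=\pi^*(\omega)\}$. Mutual information is written $I(\cdot\,;\cdot)$. The letter $C$ denotes absolute constants unless stated otherwise.

**Closed sets** A set $F\subseteq\Omega$ is *closed* if it is the set of common fixed points of a subgroup of $G$. The closure $\mathrm{cl}(K)$ is the fixed set of the pointwise stabilizer of $K$, so $\pi^*|_K$ determines $\pi^*|_{\mathrm{cl}(K)}$. The *height* $h$ is the largest number of strict inclusions in a chain of closed sets, with $h=1$ if $G$ is trivial.

For tensors of any order, a pointwise stabilizer consists of all permutations that preserve each block of some partition of $[n]$. A smaller stabilizer has a finer partition, so $h\le n-1$.

The *cost* of a set $S$ is the random variable
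$$r(S)=-\log\nu\{\pi:\pi|_S=\pi^*|_S\}.$$
For uniform $\nu$, it is the logarithm of the index of the pointwise stabilizer of $S$. If a random variable $J$ determines a set $S$ and $\pi^*|_S$, then the law of $\pi^*$ given $J$ is supported on an event of prior mass $e^{-r(S)}$. Hence
$$I(\pi^*;J)\ge\mathbb E\,r(S).\tag{1}$$

**Likelihood ratio** The log-likelihood ratio of $(A,B)$ against two independent arrays is
$$\Lambda=\log\sum_{\pi}\nu(\pi)\prod_\omega L_\omega(A_\omega,B_{\pi(\omega)}).$$
The posterior probability of $\pi^*$ is $\nu(\pi^*)e^{\iota(\Omega)-\Lambda}$, and therefore
$$I(\pi^*;A,B)=\mathcal I-\mathbb E\Lambda.\tag{2}$$

## 2 Phase transition results

**Theorem 1** (Variational formula)**.** *Let $\Psi=\max_{F\text{ closed}}\{\iota(F)-r(F)\}$. Every correlated array model satisfies*
$$\mathbb E|\Lambda-\Psi|\le C\big(h+h^{1/4}\mathcal I^{3/4}\big).$$
*In particular, up to the same error, $I(\pi^*;A,B)$ equals $\mathbb E\min_{F\text{ closed}}\{r(F)+\iota(\Omega\setminus F)\}$.*

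An error of order $h$ is unavoidable. Take $h$ independent uniform swaps on $2h$ points, with Gaussian pairs of small fixed correlation $\rho$. Each swap contributes $O(\rho^4)$ to $\mathbb E\Psi$. It contributes at least $\rho^2/2$ to $\mathbb E\Lambda$, since the sums over its two points have correlation $\rho$.

*Proof of Theorem 1.* We may assume $\mathcal I>0$. The following notions are used throughout the note.

1. $b_\omega\ge\bar\iota_\omega$ are deterministic weights, $M=b(\Omega)$, and $d\ge h$. By default $b=\bar\iota$ and $d=h$.
2. $\delta\in(0,1/2]$ and $\Delta=\delta M+\delta^{-3}d$.
3. $\varphi(t)=t\log t-t+1$, so that $\bar\iota_\omega=\int\varphi(L_\omega)\,d\alpha_\omega\,d\beta_\omega$.
4. $g_\omega(y)=\int(\sqrt{L_\omega(a,y)}-1)^2\,d\alpha_\omega(a)\in[0,2]$.
5. $\ell_\omega=\iota_\omega\mathbb 1\{\iota_\omega>\log2\}$ and $w_\omega=b_\omega+g_\omega(B'_\omega)+\ell_\omega$.
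6. $V=\max_{S\in\mathcal S}\big|\sum_{\omega\in S}(\iota_\omega\wedge1-\mathbb E[\iota_\omega\wedge1])\big|$, where $\mathcal S$ is a family of VC dimension $O(d)$. By default $\mathcal S$ consists of the closed sets.

We have $(\sqrt t-1)^2\le\varphi(t)$ and $t(\log t\wedge1)^2\le C\varphi(t)$ for all $t$, and $t\log t\le4\varphi(t)$ for $t>2$. Thus $\mathbb Ew_\omega\le6b_\omega$ and $\mathbb E(\iota_\omega\wedge1)^2\le C\bar\iota_\omega$. Proposition 1 gives $\mathbb EV\le C\sqrt{dM}\le C\Delta$.

Since $\iota_\omega\wedge1\ge1-e^{-\iota_\omega}$ and $\mathbb Ee^{-\iota_\omega}\le1$, the mean of $\iota_\omega\wedge 1$ lies in $[0,b_\omega]$. Also $0\le\iota_\omega-\iota_\omega\wedge1\le\ell_\omega$. Hence, for $S\subseteq S'$ in $\mathcal S$,
$$-2V\le\iota(S'\setminus S)\le w(S'\setminus S)+2V.\tag{3}$$

*Lower bound.* For a fixed set $F$, let $\nu_F$ be $\nu$ conditioned on $\pi|_F=\pi^*|_F$, and put
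$$\Lambda_F=\log\sum_\pi\nu_F(\pi)\prod_{\omega\notin F}L_\omega(A_\omega,B_{\pi(\omega)}).$$
Given $\pi^*|_F$, this is the log-likelihood ratio of the remaining entries. It is independent of the pairs $(A_\omega,B'_\omega)_{\omega\in F}$, and
$$\Lambda\ge\iota(F)-r(F)+\Lambda_F,\qquad \mathbb Ee^{-\Lambda_F}\le1.\tag{4}$$

Let $F^*$ attain $\Psi$. Apply Proposition 2 to $F^*$ with weights $w$ and $\theta=\delta^2M/h$. It gives $F=\mathrm{cl}(K)\subseteq F^*$ with $\mathbb Ew(F^*\setminus F)\le\delta^2M$. By the independence just noted,
$$\mathbb Ee^{-\Lambda_F}\le\sum_{|K_0|\le h}\mathbb Ee^{-\Lambda_{\mathrm{cl}(K_0)}}\prod_{\omega\in K_0}\frac{\mathbb Ew_\omega}\theta\le(6e/\delta^2)^h.$$
As $r(F)\le r(F^*)$, (3) and (4) yield
$$\mathbb E(\Psi-\Lambda)_+\le\delta^2M+2\mathbb EV+\log(1+\mathbb Ee^{-\Lambda_F})\le C\Delta.$$

*Upper bound.* Now let $J$ and $F$ be given by Proposition 4 with $\Omega_0=\Omega$. By that proposition, (2) and (1),
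$$\mathbb E\Lambda\le\mathbb E\iota(F)-I(\pi^*;J)+C\Delta\le\mathbb E[\iota(F)-r(F)]+C\Delta.\tag{5}$$
The two bounds give $\mathbb E|\Lambda-\Psi|\le C\Delta$. They also show that this $F$ is a near-maximizer:
$$\mathbb E[\Psi-\iota(F)+r(F)]\le C\Delta.\tag{6}$$
Take $\delta=\min\{1/2,(h/\mathcal I)^{1/4}\}$ to finish. $\square$

For noise with light tails, $\iota$ can be replaced by its mean, and the maximizer describes what can be recovered. The moment condition below holds for Gaussian pairs with $\rho$ bounded away from $1$, and whenever the $L_\omega$ are uniformly bounded.

**Theorem 2** (Optimal overlap)**.** *Consider a sequence of models with $h=o(\mathcal I)$ and $\mathbb E\iota_\omega^2\le C_0\bar\iota_\omega$ for a fixed $C_0$. Let $F_\lambda$ be a closed set, chosen as a function of $\pi^*$, that maximizes $\lambda\bar\iota(F)-r(F)$. Fix $\epsilon\in(0,1)$. Then:*

*(a) $I(\pi^*;A,B)=\mathbb E[r(F_1)+\bar\iota(\Omega\setminus F_1)]+o(\mathcal I)$.*

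*(b) Every estimator satisfies $\mathbb E\,\bar\iota(\mathrm{Ag}(\hat\pi))\le\mathbb E\,\bar\iota(F_{1+\epsilon})+o(\mathcal I)$.*

*(c) Some estimator satisfies $\mathbb E\,\bar\iota(F_{1-\epsilon}\setminus\mathrm{Ag}(\hat\pi))=o(\mathcal I)$.*

Thus, if the nondecreasing functions $\lambda\mapsto\mathbb E\bar\iota(F_\lambda)/\mathcal I$ have a limit that is continuous at $1$, its value there is the optimal overlap, with entries weighted by $\bar\iota$.

*Proof of Theorem 2.* Proposition 1 gives $\mathbb E\max_{F\text{ closed}}|\iota(F)-\bar\iota(F)|=o(\mathcal I)$, so (a) follows from Theorem 1.

For (b), take $F$ as in (6). By the definition of $F_{1+\epsilon}$,
$$\epsilon\big(\bar\iota(F)-\bar\iota(F_{1+\epsilon})\big)\le[\bar\iota(F_{1+\epsilon})-r(F_{1+\epsilon})]-[\bar\iota(F)-r(F)].$$
The right side has expectation at most $o(\mathcal I)$ by (6). Proposition 4(b) gives $\mathbb E\bar\iota(\mathrm{Ag}(\hat\pi)\setminus F)=o(\mathcal I)$, which proves (b).

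For (c), write $\lambda=1-\epsilon=(1-\tau)^2$. Let $S,T\subseteq\Omega$ contain each point with probability $1-\tau$, independently of everything else. The erased data $Z=(S,A_S,T,B_T)$ form a correlated array model in which both moments of $\iota_\omega$ are multiplied by $\lambda$. By (a),
$$I(\pi^*;Z)=\mathbb E[r(F_\lambda)+\lambda\bar\iota(\Omega\setminus F_\lambda)]+o(\mathcal I).$$

Apply Proposition 2 to $F_\lambda$ with weights $\bar\iota$ and $\theta=\sqrt{\mathcal I/h}$. Put $F=\mathrm{cl}(K)$ and $W=(K,\pi^*|_K)$. Then $\mathbb E\bar\iota(F_\lambda\setminus F)=o(\mathcal I)$, and $W$ is independent of the data given $\pi^*$.

Compare the law of $W$ given $\pi^*$ with the law proportional to $\nu\{\pi|_{K_0}=y\}\prod_{\omega\in K_0}(\bar\iota_\omega/\theta)$ on pairs $(K_0,y)$ with $|K_0|\le h$. This gives $I(\pi^*;W)\le\mathbb Er(F_\lambda)+o(\mathcal I)$. Compare the law of $Z$ given $\pi^*$ with the law in which only the pairs in $F$ are correlated. This gives $I(\pi^*;Z\mid W)\le\lambda\mathbb E\bar\iota(\Omega\setminus F)$. Therefore
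$$I(W;A\mid Z)\le I(W;\pi^*\mid Z)=I(\pi^*;W)+I(\pi^*;Z\mid W)-I(\pi^*;Z)=o(\mathcal I).$$

Reveal the entries $A_\omega$, $\omega\notin S$, in a fixed order. Let $u_\omega$ be the density of $A_\omega$ with respect to $\alpha_\omega$, given $Z$ and the earlier entries. Put $X=\pi^*(\omega)$ and $\zeta_x=\sqrt{L_\omega(\cdot,B_x)}-1\in L^2(\alpha_\omega)$. If $W$ is also given and $\omega\in F$, the density becomes $L_\omega(\cdot,B_X)$ when $X\in T$, and $1$ otherwise. Squared Hellinger distance is at most KL divergence, so the chain rule gives
$$\mathbb E\sum_{\omega\in F\setminus S}\big\|\mathbb 1\{X\in T\}\zeta_X-(\sqrt{u_\omega}-1)\big\|^2=o(\mathcal I).$$

Let $(\pi',F')$ be a conditionally independent copy of $(\pi^*,F)$ given $(A,B)$, and put $X'=\pi'(\omega)$. The copy satisfies the same bound with the same $u_\omega$. Hence
$$\mathbb E\sum_{\omega\in(F\cap F')\setminus S}\big\|\mathbb 1\{X\in T\}\zeta_X-\mathbb 1\{X'\in T\}\zeta_{X'}\big\|^2=o(\mathcal I).$$
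If $X\ne X'$, the event $\{\omega\notin S,X\in T,X'\notin T\}$ has probability $\tau^2(1-\tau)$, and on it the summand equals $g_\omega(B'_\omega)$. So the set $Q=(F\cap F')\setminus\mathrm{Ag}(\pi')$ satisfies $\mathbb E\sum_{\omega\in Q}g_\omega(B'_\omega)=o(\mathcal I)$.

The set $Q$ is a Boolean combination of three closed sets, and $\mathbb Eg_\omega^2\le2\bar\iota_\omega$. By Proposition 1, we may replace $g_\omega(B'_\omega)$ by its mean in the last sum. Moreover, $\mathbb E[\iota_\omega\mathbb 1\{\iota_\omega>2C_0\}]\le\bar\iota_\omega/2$, and $\varphi(t)/(\sqrt t-1)^2$ is bounded for $t\le e^{2C_0}$. Thus $\mathbb Eg_\omega\ge c(C_0)\bar\iota_\omega$ with $c(C_0)>0$, and $\mathbb E\bar\iota(Q)=o(\mathcal I)$.

Finally, let $\hat\pi(\omega)$ maximize $q_x=\mathbb P(\omega\in F,X=x\mid A,B)$. Then
$$\mathbb P(\omega\in Q\mid A,B)=\sum_{x\ne x'}q_xq_{x'}\ge\Big(\sum_xq_x-\max_xq_x\Big)^2.$$
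Cauchy–Schwarz gives $\mathbb E\bar\iota(F\setminus\mathrm{Ag}(\hat\pi))\le\sqrt{\mathcal I\,\mathbb E\bar\iota(Q)}=o(\mathcal I)$. $\square$

**Corollary 1** (All or nothing)**.** *Under the assumptions of Theorem 2, let $\nu$ be uniform and let $P_\omega$ not depend on $\omega$. Suppose that $G$ is transitive, or acts faithfully on an orbit of size $N-o(N)$, and that $\mathcal I/\log|G|\to c\in(0,\infty)$. The optimal expected fraction of correctly matched entries tends to $0$ if $c<1$, and to $1$ if $c>1$.*

*Proof of Corollary 1.* Here $r(F)$ is the entropy of $\pi^*|_F$. Shearer's inequality, applied to the translates of the part of $F$ in the large orbit, gives $r(F)\ge(|F|/N-o(1))\log|G|$. Comparison with $\mathrm{cl}(\emptyset)$ shows that $|F_\lambda|=o(N)$ if $\lambda c<1$. Comparison with $\Omega$ shows that $|F_\lambda|=N-o(N)$ if $\lambda c>1$. Apply Theorem 2. $\square$

For tensors, the formula can be written over vertex sets, and it controls vertex recovery with no moment condition. Let $\Omega[U]$ be the set of entries with all indices in $U\subseteq[n]$, and put $r(U)=-\log\nu\{\pi:\pi|_U=\pi^*|_U\}$.

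**Theorem 3** (Tensors with arbitrary prior and noise)**.** *Fix the order $m$ and assume $\mathcal I=O(n\log n)$. Let $\nu$ be any prior on $S_n$, and let $U_t\subseteq[n]$ maximize*
$$\Phi_t(U)=\iota(\Omega[U])-r(U)+t|U|\log n.$$
*Fix $\epsilon,c>0$. Then:*

*(a) $\mathbb E|\Lambda-\max_U\Phi_0(U)|=O(n(\log n)^{3/4})$.*

*(b) Every estimator of the vertex permutation matches at most $\mathbb E|U_\epsilon|+o(n)$ vertices in expectation.*

*(c) If $\mathbb E|U_{-\epsilon}|\ge cn$, a sample from the posterior matches at least $c'n$ vertices in expectation for large $n$, where $c'>0$ does not depend on $n$.*

*Proof of Theorem 3.* Constants may now depend on $m$ and on the bound for $\mathcal I$. Add the $n$ vertices to $\Omega$ as constant entries with weights $b_i=\log n$, so that $U\subseteq\Omega[U]$. Then $M=O(n\log n)$. Take $d=n$, and let $\mathcal S$ consist of the sets $F\cap\Omega[U]$ with $F$ closed. There are only $2^n$ sets $\Omega[U]$, so $\mathcal S$ has VC dimension $O(n)$.

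Applying (4) to each $\Omega[U]$ gives $\mathbb E(\max\Phi_0-\Lambda)_+\le\log(1+2^n)$. Conversely, take $J,F$ as in (5), and let $U$ be the set of vertices that occur in $F$. Given $J$, each vertex of $U$ has at most $m$ possible images. Applying (1) to $(J,\pi^*|_U)$ gives $I(\pi^*;J)\ge\mathbb Er(U)-n\log m$. By (3), $\iota(F)\le\iota(\Omega[U])+2V$. Hence
$$\mathbb E\max\Phi_0-O(n)\le\mathbb E\Lambda\le\mathbb E\Phi_0(U)+C\Delta.\tag{7}$$
The choice $\delta=(\log n)^{-1/4}$ proves (a).

With this $\delta$, Proposition 4(b) shows that any estimator matches $o(n)$ vertices outside $U$ in expectation. For every $t$, the definition of $U_t$ gives
$$t(|U|-|U_t|)\log n\le\max\Phi_0-\Phi_0(U).\tag{8}$$
Taking $t=\epsilon$ and using (7) proves (b).

For (c), let $\delta$ be a small constant, and put
$$U^\circ=\{i:\max_y\mathbb P(\pi^*(i)=y\mid A,B)>\delta^8/m\},\qquad\Omega_0=\Omega[U^\circ].$$
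No entry outside $\Omega_0$ has an image of posterior probability above $\delta^8$. Apply Proposition 3 with $J=\Omega_0$, $F=\emptyset$, $D_1=\Omega_0$, $D_2=\Omega$ and $\mathcal H=\sigma(A,B)$. Here $\mathcal E=0$, and we may take $\kappa=n\log2$ because $J$ has at most $2^n$ values. We obtain
$$I(\pi^*;A\mid\Omega_0,A_{\Omega_0},B)\ge\mathbb E\iota(\Omega\setminus\Omega_0)-C\Delta.$$

Now take $J,F$ from Proposition 4 for this $\Omega_0$, and add its bound (a). By (2),
$$\mathbb E\Lambda\le\mathbb E\iota(F\cap\Omega_0)-I(\pi^*;J)+C\Delta.$$
As before, (7) holds for the set $U\subseteq U^\circ$ of vertices that occur in $F\cap\Omega_0$. By (8) with $t=-\epsilon$, we have $\mathbb E|U^\circ|\ge cn-C\delta n/\epsilon\ge cn/2$ for small $\delta$ and large $n$. Given the data, a posterior sample matches each vertex of $U^\circ$ with probability at least $(\delta^8/m)^2$. $\square$

As an example, take correlated sparse $m$-uniform hypergraphs with a uniform prior. Suppose each hyperedge is present in either given hypergraph with probability $q$, and in both with probability $p=O(n^{1-m})$, where $p/q^2=n^{a+o(1)}$ for a fixed $a>0$. The entries other than common hyperedges contribute $O(n)$ to $\mathbb E\sum_\omega|\iota_\omega|$, and $r(U)=|U|\log n+O(n)$. If $e(U)$ counts the common hyperedges inside $U$, Theorem 3 gives
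$$\Lambda/\log n=\max_U\{a\,e(U)-|U|\}+o(n)\quad\text{in }L^1.$$
For $m=2$, this is Du's heuristic identity. In that case his recovery theorem is more precise than part (c).

**Corollary 2** (Gaussian MLE)**.** *Fix $m\ge2$ and $\epsilon\in(0,1)$. Consider Gaussian tensors with correlation $\rho\in(0,1)$ and uniform $\pi^*$, and put $\rho_*^2=2\,m!\log n/n^{m-1}$. If $\rho^2\ge(1+\epsilon)\rho_*^2$, the MLE equals $\pi^*$ with probability tending to $1$. If $\rho^2\le(1-\epsilon)\rho_*^2$, every estimator matches $o(n)$ vertices in expectation.*

The MLE here is the exact one, which maximizes $\sum_{\omega\in\Omega}A_\omega B_{\pi(\omega)}$. The objective in Hu (2022) weights the entries with repeated indices differently.

*Proof of Corollary 2.* Adding noise lowers $\rho$, and the MLE maximizes the probability of exact recovery. So we may assume $\rho^2=(1\pm\epsilon)\rho_*^2$. Then $\mathcal I/\log n!\to1\pm\epsilon$. A positive fraction of matched vertices gives a positive fraction of matched entries, so Corollary 1 proves the negative part.

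For the positive part, let $\pi'$ be a posterior sample. The estimator of Corollary 1 is close to both $\pi^*$ and $\pi'$, so $(\pi^*)^{-1}\pi'$ moves $o(N)$ entries in expectation. A permutation that moves $k$ vertices moves at least $\frac km\binom{n-2}{m-1}$ entries: choose a moved vertex and $m-1$ others that avoid its image. Hence $(\pi^*)^{-1}\pi'$ moves $o(n)$ vertices with high probability.

Fix a permutation $\sigma$ that moves $k$ vertices and $D$ entries. The posterior mass of $\pi^*\sigma$ is at most the square root of its likelihood ratio against $\pi^*$. Integrating over $B$ and then over $A$ gives
$$\mathbb P(\pi'=\pi^*\sigma)\le\mathbb E\exp\Big(-\frac{\rho^2\sum_\omega(A_\omega-A_{\sigma(\omega)})^2}{8(1-\rho^2)}\Big)\le(1-\rho^2)^{D/4}.$$
The last step uses concavity of the logarithm and the fact that the quadratic form has trace $2D$ and eigenvalues in $[0,4]$.

The entries with exactly one moved index give $D\ge k\binom{n-k}{m-1}$. Since $m\ge2$, the bound is at most $n^{-(1+\epsilon/2)k}$ for $k\le c_1n$, where $c_1>0$ is small. At most $n^k$ permutations move $k$ vertices, so the sum over $2\le k\le c_1n$ is $o(1)$. Thus $\pi'=\pi^*$ with high probability, and the MLE does at least as well. $\square$

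## 3 Useful Propositions

We keep the notions listed in the proof of Theorem 1. We also use the elementary bound
$$\sum_{0\le j\le d}(xd)^j/j!\le(ex)^d\qquad(x\ge1).\tag{9}$$

**Proposition 1** (Uniform deviations)**.** *The closed sets have VC dimension at most $h$. Boolean combinations of a bounded number of sets, from families of VC dimension at most $d$, form a family of VC dimension $O(d)$. If $\mathcal S$ has VC dimension at most $d$ and the $Z_\omega$ are independent and centered, then*
$$\mathbb E\max_{S\in\mathcal S}|Z(S)|\le C\Big(d\sum_\omega\mathbb EZ_\omega^2\Big)^{1/2}.$$

*Proof of Proposition 1.* If $\{\omega_1,\dots,\omega_k\}$ is shattered, the sets $\mathrm{cl}\{\omega_1,\dots,\omega_j\}$ for $0\le j\le k$ increase strictly. Hence $k\le h$. The second claim follows from Sauer's lemma.

For the third, add $\emptyset$ to $\mathcal S$, symmetrize, and condition on $Z$. The resulting Rademacher process is sub-Gaussian for $\|Z\|_2$ times the $L^2(Q)$ distance, where $Q(\omega)\propto Z_\omega^2$. For every probability measure $Q$ and $t\in(0,1)$, the family has a $t$-net in $L^2(Q)$ of size at most $(2/t)^{Cd}$ (Vershynin, 2018, Theorem 8.3.18). Dudley's entropy integral bounds the conditional expectation by $C\sqrt d\|Z\|_2$. Jensen's inequality completes the proof. $\square$

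**Proposition 2** (Sampling a closed set)**.** *Let $z_\omega\ge0$ be functions of $(A_\omega,B'_\omega)$, let $F^*$ be a closed set determined by $(\pi^*,A,B)$, and let $\theta>0$. From $F^*$, $z$ and independent coins, one can draw $K\subseteq F^*$ with $|K|\le h$ such that*
$$\mathbb Ez(F^*\setminus\mathrm{cl}(K))\le\theta h,\qquad\mathbb P(K=K_0\mid\pi^*,A,B)\le\prod_{\omega\in K_0}\frac{z_\omega}\theta.$$
*If $\mathbb Ez(\Omega)\le x\theta h$ with $x\ge1$, then $\sum_{|K_0|\le h}\prod_{\omega\in K_0}(\mathbb Ez_\omega/\theta)\le(ex)^h$.*

*Proof of Proposition 2.* Scan $F^*$ in a fixed order. Call $\omega$ eligible if it lies outside the closure of the points kept so far. Keep an eligible point with probability $a_\omega=z_\omega/(z_\omega+\theta)\le z_\omega/\theta$. This gives the probability bound.

Each kept point enlarges the closure, so $|K|\le h$ and $\mathbb E\sum_{\text{eligible}}a_\omega\le h$. Every point of $F^*\setminus\mathrm{cl}(K)$ was eligible and rejected, and $z_\omega(1-a_\omega)=\theta a_\omega$. This gives the expectation bound. The last claim follows from (9). $\square$

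The next proposition is the main step.

**Proposition 3** (Unlocated entries transmit their information)**.** *Let $J$ be a finitely valued random variable that determines a set $F$, the restriction $\pi^*|_F$, and sets $D_1\subseteq D_2\subseteq\Omega\setminus F$. Let $B^\circ$ be the restriction of $B$ to $\Omega\setminus\pi^*(F)$. Suppose that the law of $(A_\omega,B'_\omega)_{\omega\notin F}$ given $(J,\pi^*)$ has expected KL divergence at most $\kappa$ from $\bigotimes_{\omega\notin F}P_\omega$.*

*For a $\sigma$-field $\mathcal H\supseteq\sigma(J,A_{D_2},B)$, let $\mu_\omega$ be the value of $\mathbb P(\pi^*(\omega)=x\mid\mathcal H)$ at $x=\pi^*(\omega)$, and put*
$$\mathcal E=\mathbb E\sum_{\omega\in D_2\setminus D_1}w_\omega\mathbb 1\{\mu_\omega>\delta^8\}.$$
*Then*
$$I(\pi^*;A_{D_2}\mid J,A_{D_1},B^\circ)\ge\mathbb E\iota(D_2\setminus D_1)-C(\delta M+\delta^{-2}\kappa+\delta^{-1}\mathcal E).$$

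*Proof of Proposition 3.* Let $T$ contain each point with probability $1-\delta$, independently of everything else. Let $B_T$ consist of $T$ and the entries of $B^\circ$ in $T$. Order $D_2$ with $D_1$ first, and write $A_{<\omega}$ for the entries of $A_{D_2}$ before $\omega$. For $\omega\in D_2$, put
$$X=\pi^*(\omega),\qquad Y=(J,A_{<\omega},B^\circ),\qquad Y'=(J,A_{<\omega},B_T),$$
$$p_x=\mathbb P(X=x\mid Y),\qquad L_x=L_\omega(\cdot,B_x).$$
Let $f_x$ be the density of $A_\omega$ given $Y$ and $X=x$, and let $u$ be its density given $Y'$. Densities and integrals are with respect to $\alpha_\omega$.

*Step 1: comparison with the original law.* Put $\mathrm{kl}(f,L)=f\log(f/L)-f+L$. For numbers $f,L\ge0$,
$$\varphi(f)\le C\,\mathrm{kl}(f,L)+C\begin{cases}(\sqrt L-1)^2,&f<4,\\ f\log L\cdot\mathbb 1\{L>2\},&f\ge4.\end{cases}\tag{10}$$
For $f<4$, use $\varphi(f)\le C(\sqrt f-1)^2$ and $(\sqrt f-\sqrt L)^2\le\mathrm{kl}(f,L)$. For $f\ge4$, start from $\varphi(f)\le f\log f$. If $L\le2$, this is at most $C\,\mathrm{kl}(f,2)\le C\,\mathrm{kl}(f,L)$. If $L>2$, it is at most $\mathrm{kl}(f,L)+f+f\log L$.

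Given $(J,\pi^*)$, reveal $B^\circ$ and then $A_{D_2}$ in order. The chain rule and convexity of divergence give $\mathbb E\sum_{D_2}\int\mathrm{kl}(f_X,L_X)\le\kappa$. Together with (10) and Gibbs' inequality, this yields
$$\mathbb E\iota(D_2)\le\mathbb E\sum_{\omega\in D_2}\int\varphi(f_X)\le C(\kappa+M).\tag{11}$$

*Step 2: reduction to the erased array.* The information in the statement is at least
$$I(\pi^*;A_{D_2}\mid J,A_{D_1},B_T)-I(\pi^*;B^\circ\mid J,A_{D_1},B_T).$$
The second term is at most the expected divergence of the erased entries, given $(\pi^*,J,A_{D_1},B_T)$, from the product of their laws $\beta_x$. This is at most $\kappa+\delta\,\mathbb E\iota(D_1)$.

Expand the first term by the chain rule. The contribution of $\omega$ is the expected divergence of $A_\omega$ given $(Y',\pi^*)$ from $\alpha_\omega$, minus $\mathbb E\int\varphi(u)$. Bound that divergence below by Gibbs' inequality, using the density $L_X$ if $X\in T$ and $1$ otherwise. The first term is then at least $(1-\delta)\mathbb E\iota(D_2\setminus D_1)-\mathcal D$, where
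$$\mathcal D=\mathbb E\sum_{\omega\in D_2\setminus D_1}\int\varphi(u).$$
By (11), it remains to show that $\mathcal D\le C(\delta M+\delta^{-2}\kappa+\delta^{-1}\mathcal E)$.

*Step 3: an erasure identity.* Put $q=\mathbb P(X\notin T\mid Y')$, and let $v$ be the density of $A_\omega$ given $Y'$ and $X\notin T$. Under the product law, an entry whose partner is erased has conditional law $\alpha_\omega$. Applying the chain rule to $B_T$ followed by $A_{D_2}$, and then convexity, gives
$$\mathbb E\sum_{\omega\in D_2}q\int\varphi(v)\le\kappa.$$

The variables $\eta_x=1-\delta^{-1}\mathbb 1\{x\notin T\}$ are independent and centered, with variance at most $1/\delta$. They are independent of $(Y,X,A_\omega)$. Since $u=\mathbb E[f_X\mid Y']$ and $1=\eta_X+\delta^{-1}\mathbb 1\{X\notin T\}$, we have
$$u-1=\mathbb E\Big[\sum_xp_x\eta_x(f_x-1)\,\Big|\,Y'\Big]+\frac q\delta(v-1).\tag{12}$$

Let $\Gamma(y)=\varphi(1+|y|)$. This function is even and convex, and $y\mapsto\Gamma(\sqrt y)$ is concave, hence subadditive. Consequently $\Gamma(cy)\le\max(c,c^2)\Gamma(y)$ for $c\ge0$, and $\Gamma(y+y')\le2\Gamma(y)+2\Gamma(y')$. Also $\Gamma(y)\le y^2/2$, and $\Gamma(f-1)\le\varphi(f)\le3\Gamma(f-1)$ for $f\ge0$.

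Put $\sigma^2=\sum_xp_x^2(f_x-1)^2$. By concavity,
$$\mathbb E\Big[\Gamma\Big(\sum_xp_x\eta_x(f_x-1)\Big)\,\Big|\,Y\Big]\le\Gamma(\sigma/\sqrt\delta)\le\Gamma(\sigma)/\delta.$$
Applying $\Gamma$ to (12) and using Jensen's inequality therefore gives
$$\mathcal D\le\frac6\delta\,\mathbb E\sum_{\omega\in D_2\setminus D_1}\int\Gamma(\sigma)+\frac{6\kappa}{\delta^2}.\tag{13}$$

*Step 4: unlikely partners contribute little.* Put $\gamma=\delta^4$, $\bar f=\sum_xp_xf_x$ and $\hat p_x=p_xf_x/\bar f$. Evaluated at $A_\omega$, the function $\hat p_x$ equals $\mathbb P(X=x\mid Y,A_\omega)$. Fix the argument of the densities. Call $x$ *heavy* if $f_x<4$ and $p_x>\gamma$, or if $f_x\ge4$ and $\hat p_x>\gamma$.

Let $\bar\varphi=\sum_xp_x\varphi(f_x)$ and $s=\sum_{x:f_x\ge4}p_xf_x$. Then $s\le2\bar\varphi$ and $\bar f\le4+s$, and Jensen's inequality gives $\Gamma(s)\le C\bar\varphi$. The points that are not heavy contribute to $\sigma^2$ at most
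$$C\gamma\bar\varphi+\gamma\bar fs\le C\gamma\bar\varphi+\gamma s^2.$$
By subadditivity,
$$\Gamma(\sigma)\le C\sqrt\gamma\,\bar\varphi+\sum_{x\text{ heavy}}p_x\varphi(f_x).$$
By (10) and (11), the expected sum in (13) is thus at most
$$C\delta^2M+C\kappa+C\,\mathbb E\sum_{\omega\in D_2\setminus D_1}\Big(g_\omega(B_X)\mathbb 1\{p_X>\gamma\}+\ell_\omega\mathbb 1\{\hat p_X(A_\omega)>\gamma\}\Big).\tag{14}$$

Let $\mathcal G\subseteq\mathcal H$, put $\tilde p_x=\mathbb P(X=x\mid\mathcal G)$, and let $z_x\ge0$ be $\mathcal G$-measurable. Conditioning on $\mathcal H$ gives
$$\mathbb E\big[z_X\mathbb 1\{\tilde p_X>\gamma,\ \mu_\omega\le\gamma^2\}\big]\le\gamma\,\mathbb E\sum_x\tilde p_xz_x=\gamma\,\mathbb Ez_X.$$
Apply this with $\mathcal G$ generated by $Y$, and then by $(Y,A_\omega)$. The last expectation in (14) is at most $6\gamma M+\mathcal E$. Substitution into (13) gives the required bound on $\mathcal D$. $\square$

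**Proposition 4** (Pinning the located entries)**.** *Let $\Omega_0\subseteq\Omega$ be a function of $(A,B)$ with at most $e^d$ values. There is a finitely valued $J$, which determines $\Omega_0$, a closed set $F$ and $\pi^*|_F$, such that:*

*(a) $I(\pi^*;\Omega_0,A_{\Omega_0},B)\ge I(\pi^*;J)+\mathbb E\iota(\Omega_0\setminus F)-C\Delta$.*

*(b) If $\Omega_0=\Omega$, every estimator satisfies $\mathbb E\,b(\mathrm{Ag}(\hat\pi)\setminus F)\le3\delta^2M$.*

*Proof of Proposition 4.* Choose $R>0$ with $\mathbb E\sum_\omega(w_\omega-R)_+\le\delta^2M$, and put $\theta=\delta^2M/d$. Start from $J_0=\Omega_0$ with no pinned points.

At time $k$, let $F_k$ be the closure of the pinned points, and let $\mathcal H_k=\sigma(J_k,A_{\Omega_0},B)$. Call $\omega\in\Omega_0\setminus F_k$ *exposed* if its true image has probability above $\delta^8$ given $\mathcal H_k$. Draw an outcome $Z_{k+1}$ as follows. For each exposed $\omega$, it equals $(\omega,\pi^*(\omega))$ with probability $(w_\omega\wedge R)/(NR)$, in which case $\omega$ is pinned. With the remaining probability it is blank. Put $J_{k+1}=(J_k,Z_{k+1})$.

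*Little weight remains exposed.* Every pin enlarges the closure, so there are at most $h$ pins. Hence, at some deterministic time $k\le NR/\theta$, the next outcome is a pin with probability at most $h\theta/(NR)$. Set $J=J_k$ and $F=F_k$. Then
$$\mathbb E\sum_{\omega\text{ exposed at time }k}w_\omega\le h\theta+\delta^2M\le2\delta^2M.\tag{15}$$
If $\Omega_0=\Omega$, an estimator is correct at $\omega$ while $\omega\notin F$ is unexposed with probability at most $\delta^8$. Since $b\le w$, this proves (b).

*The pins add little information.* Given $\mathcal H_j$ and $\pi^*$, the outcome $(\omega,x)$ has probability $\mathbb 1\{\pi^*(\omega)=x\}\,a(\omega,x)$, where $a$ is $\mathcal H_j$-measurable. Its information density is therefore $-\log\mathbb P(\pi^*(\omega)=x\mid\mathcal H_j)\le8\log(1/\delta)$. If $\bar a$ is the probability of a pin given $\mathcal H_j$, the blank outcome contributes at most $-(1-\bar a)\log(1-\bar a)\le\bar a$. Summing over $j$ gives
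$$I(\pi^*;J\mid\Omega_0,A_{\Omega_0},B)\le h\big(1+8\log(1/\delta)\big).\tag{16}$$

*The remaining pairs stay close to their original law.* Let $\xi$ be $J$ with the images deleted. Given $\pi^*$, these two variables determine each other. For a value $s$ of $\xi$ with pinned set $K(s)$,
$$\mathbb P(\xi=s\mid\pi^*,A,B')\le\prod_{\omega\in K(s)}\frac{w_\omega}{NR}.$$
Integrate out the pairs in $\mathrm{cl}(K(s))$. Given $\pi^*$ and $\xi=s$, the remaining pairs have density at most $a_s/\mathbb P(\xi=s\mid\pi^*)$ with respect to their product law, where $a_s=\prod_{\omega\in K(s)}6b_\omega/(NR)$. By Jensen's inequality and (9), their expected divergence is at most
$$\log\sum_sa_s\le d+\log\sum_{j\le h}\binom kj\Big(\frac{6M}{NR}\Big)^j\le d+d\log\frac{6e}{\delta^2}=:\kappa.$$

Apply Proposition 3 with $D_1=\emptyset$, $D_2=\Omega_0\setminus F$ and $\mathcal H=\mathcal H_k$. By (15), $\mathcal E\le2\delta^2M$. Thus
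$$I(\pi^*;J,A_{\Omega_0},B)\ge I(\pi^*;J)+I(\pi^*;A_{\Omega_0\setminus F}\mid J,B^\circ)\ge I(\pi^*;J)+\mathbb E\iota(\Omega_0\setminus F)-C\Delta.$$
Subtracting (16) proves (a). $\square$
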